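# Positive Consensus of Heterogeneous Multi-agent Systems from Relative Outputs Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when linear positive agents can be brought to output consensus, with nonnegative states, by local linear time-invariant controllers that measure only relative outputs and exchange nothing. The graph is fixed and strongly connected, and the agents are irreducible, stabilizable and detectable. The controllers start at rest, may differ from each other, and may have any order. For identical agents, and for single-input single-output (SISO) agents with a common Perron root, we prove that positivity is no restriction at all. For SISO agents with different Perron roots, we give a criterion in terms of the spectrum of the consensus pattern and the nonnegative real zeros of explicit polynomials. The criterion is always sufficient. It is necessary if the largest Perron root is not a mode of the pattern, or if explicit weights attached to the slower agents sum to at least one. As a consequence, an arbitrarily small mismatch between agents can make positive consensus by such controllers impossible in a large network.

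## 1 Introduction

When the states of a multi-agent system are concentrations, populations or buffer levels, a consensus protocol must keep them nonnegative. Valcher and Misra [3] posed this problem for identical agents coupled through relative measurements. Later work gave conditions and algorithms for static gains [4, 5] and for dynamic protocols of a prescribed structure [6, 7]. These conditions concern a particular controller structure. They do not say whether positivity itself is an obstacle.

Li, Tang and Li [1] raised the question of whether positive consensus is possible for heterogeneous agents; see also [2] and the related formation results in [8]. In [1], each agent measures its own state or output and runs a reference generator whose state it sends to its neighbors. This reduces consensus to separate tracking problems, for which sufficient matrix inequalities are given. The question remains open under the original information pattern, where an agent knows only how it differs from its neighbors.

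Without positivity, the role of heterogeneity is well understood. The agents and their controllers must share an internal model [9], relative outputs suffice when controllers communicate [10], and relative feedback cannot remove unstable motions common to all agents [11]. With positivity, the decisive quantities turn out to be the Perron roots, that is, the open-loop growth rates of the agents.

We consider irreducible, stabilizable and detectable agents on a fixed strongly connected digraph, with noncommunicating linear time-invariant controllers of arbitrary order. As in [1], only the agents' states must be nonnegative. Our contributions are as follows.

- For identical multivariable agents, and for SISO agents with a common Perron root, positive consensus is solvable whenever ordinary consensus is (Theorem 1).
- For SISO agents with different Perron roots, we give an explicit criterion that does not depend on the graph (Theorem 2). It is necessary and sufficient, except that necessity is not claimed when the pattern contains the largest Perron root and the weights (4) sum to less than one.
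- For SISO agents this settles constant consensus completely (Corollary 1). It also determines which families of agent models can be synchronized in every network, provided a slowest model is not collocated (Corollary 2).

The design borrows the mode-by-mode argument of Wang and Davison [12] and the parametrization of stabilizing controllers [17]. The use of high-order lags to obtain nonnegative responses, and the obstruction caused by real zeros, are known for a single loop with one output [13]. Here every state of the network must be kept nonnegative, using decentralized controllers whose measurements have both signs.

Section 2 collects standard facts and Section 3 states the problem. Section 4 contains the results and proofs, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminary

The relations $\ge$ and $\gg$ denote entrywise weak and strict inequality. We write $\mathbb C_+=\{\operatorname{Re}s\ge0\}$, $\partial=d/dt$, and $\hat e$ for the Laplace transform of $e$. A rational function is *stable* if it has no pole in $\mathbb C_+$. We use the following facts.

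**(F1)** [14] Let $A$ be Metzler and irreducible (scalars included). It has a simple real eigenvalue $\rho$, its *Perron root*, that exceeds the real parts of all other eigenvalues. No other eigenvalue has a nonnegative left or right eigenvector. Moreover, $\operatorname{adj}(\lambda I-A)\gg0$ for $\lambda\ge\rho$, and $e^{At}\gg0$ for $t>0$.

**(F2)** [14] Call $Z$ an *M-matrix* if $-Z$ is Metzler and Hurwitz. Then $\det Z>0$ and $Z^{-1}\ge0$. An entry $(Z^{-1})_{ij}$ is positive if $i=j$ or a chain of nonzero entries of $Z$ leads from $i$ to $j$. If an irreducible matrix with nonpositive off-diagonal entries has a strictly positive left or right null vector, its proper principal submatrices are M-matrices.

**(F3)** [15] Let $e\ge0$ be a nonzero function with rational transform. The largest real part $\lambda$ of the poles of $\hat e$ is itself a pole, and $\hat e>0$ on $(\lambda,\infty)$.

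**(F4)** Let $\sigma,a>0$, and let $\Gamma$ be either $\{\operatorname{Re}s\ge\sigma\}$ or its union with $[0,\sigma]$. A conjugate-symmetric function that is continuous on $\Gamma\cup\{\infty\}$ and analytic in the interior is a uniform limit there of real polynomials in $1/(s+a)$. This is Mergelyan's theorem [16] in the variable $1/(s+a)$.

**(F5)** [12] A *fixed mode* of $\dot x=Ax+\sum_iB_iv_i$, $z_i=C_ix$ is an eigenvalue of $A+\sum_iB_iG_iC_i$ for all constant $G_i$. Local dynamic controllers can stabilize the system if and only if it has no fixed mode in $\mathbb C_+$. With one station, the fixed modes are the uncontrollable or unobservable eigenvalues.

## 3 Problem Formulation

Consider $N\ge2$ agents
$$\dot x_i=A_ix_i+B_iu_i+D_id,\qquad y_i=C_ix_i,\qquad x_i\in\mathbb R^{n_i},\tag{1}$$
where $A_i$ is Metzler, $B_i,C_i,D_i\ge0$, and $B_i,C_i\ne0$. The consensus pattern is
$$\dot x_0=A_0x_0,\qquad y_0=C_0x_0,\tag{2}$$
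where $(C_0,A_0)$ is observable and the spectrum of $A_0$ lies in $\mathbb C_+$. The controllers are
$$u_i=K_i(s)\zeta_i,\qquad \zeta_i=\sum_{j\ne i}a_{ij}(y_j-y_i),\tag{3}$$
where $a_{ij}\ge0$ and $K_i$ is a finite-dimensional proper linear time-invariant system with state $\eta_i$.

**Problem 1.** Find controllers (3) with the following properties.

1. If $x_i(0)\ge0$ and $\eta_i(0)=0$ for all $i$, and $d\ge0$, then all $x_i(t)\ge0$ for $t\ge0$.
2. If $d=0$, then for every initial state of the agents and controllers there is a trajectory $y_0$ of (2), possibly zero, with $y_i-y_0\to0$ for all $i$. The closed loop is detectable from $(y_1,\dots,y_N)$.
3. The $L_2$ gain from $d$ to each $y_i-y_j$ is finite.

Detectability excludes unstable motions hidden from the outputs. Property 3 follows from property 2, since the differences $y_i-y_j$ see no mode in $\mathbb C_+$. Let $\Phi(t)$, with blocks $\Phi_{ij}(t)$, be the map $x(0)\mapsto x(t)$ when $\eta(0)=0$ and $d=0$. By linearity, property 1 is equivalent to $\Phi(t)\ge0$.

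**Assumption 1.** Each $A_i$ is irreducible, $(A_i,B_i)$ is stabilizable, and $(C_i,A_i)$ is detectable.

**Assumption 2.** The graph is fixed and strongly connected.

After rescaling the $K_i$, we may assume that $W=[a_{ij}]$ has unit row sums, so the Laplacian is $L=I-W$. Let $\rho_i$ be the Perron root of $A_i$ and $\bar\rho=\max_i\rho_i$. A *common free output* is a function that equals $C_ie^{A_it}x_i$ for every $i$, with $x_i$ in the spectral subspace of $A_i$ for $\mathbb C_+$.

For a SISO agent define the polynomials
$$\chi_i=\det(sI-A_i),\quad b_i=\operatorname{adj}(sI-A_i)B_i,\quad c_i=C_i\operatorname{adj}(sI-A_i),\quad \nu_i=C_ib_i.$$
By Assumption 1, the vectors $b_i$ and $c_i$ do not vanish in $\mathbb C_+$, and $\chi_i$ and $\nu_i$ have no common zero there.

The agent passes the **input test** if no entry of $b_i$ has a zero in $[0,\infty)$. It passes the **output test** if the same holds for $c_i$. By (F1), the entries in question are then positive on $[0,\infty)$, and both tests hold automatically when $\rho_i\le0$. Either test implies $\chi_i(s)/(s-\rho_i)>0$ on $[0,\infty)$, because $b_i(\lambda)$ and $c_i(\lambda)$ are eigenvectors when $\chi_i(\lambda)=0$.

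For an agent with $\rho_i<\bar\rho$, define its *weight*
$$\omega_i=1-\min_{k,l}\frac{\nu_i(\bar\rho)\,[\operatorname{adj}(\bar\rho I-A_i)]_{kl}}{[b_i(\bar\rho)]_k\,[c_i(\bar\rho)]_l}.\tag{4}$$
Call an agent *collocated* if $B_i$ and $C_i^\top$ are multiples of the same coordinate vector.

## 4 Main Result

### 4.1 Restrictions on a solution

In this subsection the agents are SISO. Put $g_i=\nu_iK_i/\chi_i$ and $S=(I+\operatorname{diag}(g)L)^{-1}$, so that $S\mathbf1=\mathbf1$ and $S(\infty)=I$. The matrix $S$ maps the free outputs $c_jx_j(0)/\chi_j$ to the closed-loop outputs. Hence
$$\hat\Phi_{ij}=\delta_{ij}(sI-A_i)^{-1}+(S_{ij}-\delta_{ij})\frac{b_ic_j}{\nu_i\chi_j},\qquad C_i\hat\Phi_{ij}=\frac{S_{ij}}{\chi_j}c_j,\qquad \hat\Phi_{ij}B_j=\frac{S_{ij}\nu_j}{\nu_i\chi_j}b_i.\tag{5}$$
Let $\alpha_i$ be the characteristic polynomial of a realization of $g_i$, and let $\beta_i=\alpha_ig_i$. The closed loop formed by these realizations has characteristic polynomial $\Delta=\det(\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)L)$, and
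$$S=\operatorname{adj}\big(\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)L\big)\operatorname{diag}(\alpha)/\Delta.\tag{6}$$

If the closed loop is detectable, the block column $\hat\Phi_{\cdot j}$ has the same poles in $\mathbb C_+$, with the same orders, as its output $S_{\cdot j}c_j/\chi_j$. Indeed, the leading Laurent coefficient of a free closed-loop trajectory at such a pole is an eigenvector, and so has nonzero output.

The first lemma says that the only unstable modes an agent can excite are its own.

**Lemma 1.** If property 2 holds, then $S$ is stable.

**Proof.** Realize $g_i$ by the observable quotient of the series connection of controller $i$ and agent $i$. This does not change the outputs. Let $\Delta_+$ be the monic factor of $\Delta$ containing its zeros in $\mathbb C_+$.

On the corresponding spectral subspace, the differences $y_i-y_j$ tend to zero and therefore vanish identically. Thus $\zeta=0$ there, and by observability the common output determines the state. These outputs form a space of dimension $\deg\Delta_+$, which must be $\ker\Delta_+(\partial)$. Each $\alpha_i(\partial)$ annihilates this space, so $\Delta_+$ divides every $\alpha_i$. Now use (6). ∎

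Call agent $j$ *absorbed* if $\Phi_{\cdot j}(t)\to0$, and *persistent* otherwise.

**Lemma 2.** Every solution of Problem 1 has the following properties.

(i) An absorbed agent $j$ passes both tests. The functions $S_{ij}/\chi_j$ are stable and nonnegative on $[0,\infty)$, and $S_{jj}/\chi_j$ is positive there. Every agent $i$ with $S_{ij}\not\equiv0$ passes the input test.

(ii) If $j$ is persistent, then $\rho_j$ is an eigenvalue of $A_0$, and $S(\rho_j)=\mathbf1w^\top$ with $w^\top\mathbf1=1$ and $w_j>0$.

**Proof.** (i) Since $b_i$ and $c_j$ do not vanish in $\mathbb C_+$, the scalar factors in the last two formulas of (5) are stable. If $S_{ij}\not\equiv0$, every entry of $C_i\Phi_{ij}$ and $\Phi_{ij}B_j$ is nonzero, nonnegative and decaying. By (F3), its transform is positive on $[0,\infty)$. Thus no entry of $b_i$ or $c_j$ vanishes there, and $S_{ij}/\chi_j>0$. This applies to $i=j$ because $S_{jj}(\infty)=1$.

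(ii) Some row $S_{ij}c_j/\chi_j$ is unstable. By (F3), it has a real pole $\lambda\ge0$ and no pole to the right of $\lambda$. Lemma 1 gives $\chi_j(\lambda)=0$. The row is nonnegative for real $s>\lambda$, so the left eigenvector $c_j(\lambda)$ has entries of one sign. By (F1), $\lambda=\rho_j$, and hence $S_{ij}(\rho_j)>0$. Property 2 shows that $\rho_j$ is an eigenvalue of $A_0$ and that $S_{ij}(\rho_j)$ is independent of $i$.

For $i\ne j$, the identity $S+\operatorname{diag}(g)LS=I$ gives $g_i=-S_{ij}/(LS)_{ij}$, which therefore has a pole at $\rho_j$. So row $i$ of $LS$, which equals row $i$ of $I-S$ divided by $g_i$, vanishes at $\rho_j$. Row $j$ vanishes too, since $L$ has a strictly positive left null vector. Hence $S(\rho_j)=\mathbf1w^\top$, and $S\mathbf1=\mathbf1$ gives $w^\top\mathbf1=1$. ∎

**Lemma 3.** Each weight $\omega_j$ is nonnegative, and it is positive unless agent $j$ is collocated. If a solution of Problem 1 has a persistent agent with Perron root $\bar\rho$, then $\sum_{\rho_j<\bar\rho}\omega_j<1$.

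**Proof.** Drop the index $j$. Put $R=(\bar\rho I-A)^{-1}\gg0$ and $Y=R-RBCR/(CRB)$, so that $CY=0$. If $\omega<0$, then $Y\gg0$, which is impossible. If $\omega=0$, then $Y\ge0$, so row $k$ of $Y$ vanishes whenever $C_k>0$. The $(k,k)$ entry of $(\bar\rho I-A)Y=I-BCR/(CRB)$ is then nonpositive. This gives $B_k(CR)_k\ge CRB$, so $B$ is supported on $\{k\}$. As this holds for every $k$ with $C_k>0$, the agent is collocated.

For the second claim, write $S(\bar\rho)=\mathbf1w^\top$. By Lemma 2, the agents with $\rho_j=\bar\rho$ have $w_j\ge0$, and at least one has $w_j>0$. If $\rho_j<\bar\rho$, Lemma 1 shows that the Laplace integral of $\Phi_{jj}$ converges at $\bar\rho$. Thus $\hat\Phi_{jj}(\bar\rho)\ge0$, which by (5) says $w_j\ge\omega_j$. Now use $w^\top\mathbf1=1$. ∎

### 4.2 Design scheme

We first couple the agents weakly, which creates one dominant positive mode. We then stabilize the unwanted modes by corrections that are small compared with this mode. If the Perron roots differ, we finally switch the dominant mode off.

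**Lemma 4.** Let $e(t)>0$ for $t>0$. Suppose $\hat e$ is rational of relative degree $k$, and its only pole in $\operatorname{Re}s\ge\sigma$ is a simple pole $\lambda>\sigma$. Let $\hat e_n$ be real rational functions whose only possible pole in this half-plane is a simple real pole $\lambda_n\to\lambda$. Suppose that
$$(1+|s|)^{k+1}|\hat e_n(s)-\hat e(s)|\to0$$
uniformly on the half-plane outside each neighborhood of $\lambda$. Then, for large $n$, $e_n(t)>0$ for all $t>0$ and $\lambda_n$ is a pole of $\hat e_n$.

**Proof.** The residues $r_n$ converge to the positive residue of $\hat e$. Inversion along $\operatorname{Re}s=\sigma$ gives $e_n(t)=r_ne^{\lambda_nt}+O(e^{\sigma t})$, uniformly for large $n$. So $e_n>0$ on a fixed interval $[t_1,\infty)$. Inversion along a line to the right of $\lambda$ shows that $\partial^{k-1}(e_n-e)\to0$ uniformly on $[0,t_1]$, and the lower derivatives vanish at zero. Hence $|e_n-e|\le o(1)t^{k-1}$ on this interval, while $e(t)\ge ct^{k-1}$ for some $c>0$. ∎

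Call a closed loop *primitive* if it has a simple real eigenvalue $\rho^*$ exceeding the real parts of all others, and every entry of $\Phi$ is positive for $t>0$ and has a pole at $\rho^*$. Let $\sigma<\rho^*$ exceed the real parts of the other eigenvalues. Lemma 4 and Rouché's theorem give the following perturbation property.

**(P)** There is an integer $\ell$ such that primitivity survives adding to the controllers any terms that are realized without eigenvalues in $\operatorname{Re}s\ge\sigma$ and are bounded there by $\epsilon(1+|s|)^{-\ell}$, for small enough $\epsilon$. The dominant eigenvalue moves by $o(1)$ as $\epsilon\to0$ and remains the only one in that half-plane.

From now on fix $a>\max_i|\rho_i|$.

**Lemma 5.** For irreducible SISO agents and small $\varepsilon>0$, the controllers $K_i=\varepsilon(s+a)^{-n_i}$ give a primitive closed loop. If all Perron roots are equal, then $\rho^*=\bar\rho$. Otherwise $\rho^*<\bar\rho$, and $\rho^*\to\bar\rho$ as $\varepsilon\to0$. Stabilizability and detectability are not needed here.

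**Proof.** Agent $i$ with its controller satisfies $\hat x_i=\hat F_ix_i(0)+\varepsilon\hat\Psi_i(W\hat y)_i$, where
$$\hat\Psi_i=\frac{(sI-A_i)^{-1}B_i}{(s+a)^{n_i}(1+g_i)},\qquad \hat F_i=(I-\varepsilon\hat\Psi_iC_i)(sI-A_i)^{-1}.$$
The entries of $(sI-A_i)^{-1}$ have relative degree at most $n_i$, so Lemma 4 applies as $\varepsilon\to0$. Thus $F_i(t),\Psi_i(t)\gg0$ for $t>0$. All their entries have a pole at the dominant local eigenvalue $\lambda_i$, which tends to $\rho_i$.

The function $T_i=\varepsilon C_i\hat\Psi_i=g_i/(1+g_i)$ decreases from $\infty$ to $0$ on $(\lambda_i,\infty)$, with negative derivative. It equals one only at a pole of $g_i$. Hence $\lambda_i<\rho_i$ and $T_i(\rho_i)=1$.

Let $T=\operatorname{diag}(T_i)$. On $(\max_i\lambda_i,\infty)$, the spectral radius of the irreducible matrix $TW$ also decreases from $\infty$ to $0$ with negative derivative. Let $\rho^*$ be the point where it equals one. This is a simple zero of $\det(I-TW)$. It is the only zero with $\operatorname{Re}s\ge\rho^*$, because $|T_i(s)|<T_i(\rho^*)$ at every other such point. With block-diagonal notation,
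$$\hat\Phi=\hat F+\varepsilon\hat\Psi W(I-TW)^{-1}C\hat F.$$
The Neumann series gives $\Phi(t)\gg0$ for $t>0$, and the residue at $\rho^*$ is strictly positive by Perron–Frobenius. Finally, $T(\bar\rho)\le I$, with equality exactly when all Perron roots agree. Together with $\rho^*>\max_i\lambda_i$, this proves the claims about $\rho^*$. ∎

The next lemma adds a smallness requirement to the theorem of Wang and Davison.

**Lemma 6.** Let $\Gamma$ be as in (F4). Consider a system as in (F5) with no fixed mode in $\mathbb C_+$, whose eigenvalues in $\Gamma$ all satisfy $\operatorname{Re}s>\sigma$. For every $\epsilon>0$ there are local controllers such that:

- their state matrices have no eigenvalue in $\Gamma$, and their transfer matrices have supremum norm less than $\epsilon$ on $\Gamma$;
- the closed loop has no eigenvalue in $\mathbb C_+\setminus\Gamma$.

**Proof.** Call controllers *admissible* if they satisfy the first requirement. Take $\epsilon$ so small that they do not change the number of eigenvalues in $\Gamma$. Among admissible controllers of all orders, choose ones that minimize the number of eigenvalues in $\mathbb C_+\setminus\Gamma$. Admissibility is an open condition on the entries of the controller matrices, and the number of eigenvalues in $\mathbb C_+$ is upper semicontinuous. So all points of a small box of entries are minimizers.

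Fix a point of the box and one entry. Changing this entry by $h$ multiplies the characteristic polynomial by $1-hG(s)$, where $G$ is a strictly proper scalar transfer function. We claim that $G$ has no pole in $\mathbb C_+\setminus\Gamma$.

Write $G=U/V$ with proper stable $U,V,X,Y$ satisfying $XU+YV=1$. Factor $V=V_1V_2$ into stable biproper functions, where $V_1$ carries the zeros in $\Gamma$ and $V_2$ those in $\mathbb C_+\setminus\Gamma$. For proper stable $q$, put
$$k_1=qV-V_1X,\qquad k_2=qU+V_1Y,\qquad\text{so that}\quad k_2V-k_1U=V_1.$$
By (F4), $q$ can approximate $X/V_2$ uniformly on $\Gamma$. Then $k_1\to0$ and $k_2\to1/V_2$ on $\Gamma$. Adding the dynamic gain $k_1/k_2$ to the chosen entry therefore gives admissible local controllers of higher order. This removes the poles of $G$ in $\mathbb C_+\setminus\Gamma$, creates no new ones, and leaves the modes hidden from $G$ unchanged. Minimality proves the claim.

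Let $\Delta_1$ be the monic factor of the characteristic polynomial containing its zeros in $\mathbb C_+\setminus\Gamma$. By the claim and the constancy of its degree, $\Delta_1$ does not change along coordinate lines in the box. It is therefore constant on the box. By polynomial dependence, it divides the characteristic polynomial for all values of the entries. Taking stable disconnected controller states and arbitrary feedthrough matrices shows that its zeros are fixed modes. Hence $\Delta_1=1$. ∎

We will apply Lemma 6 after factoring out the consensus motions.

**Lemma 7.** Let the agents be SISO. Let $\varphi,\varphi_j,\tilde\chi_j$ be monic real polynomials with $\varphi_j\mid\varphi$ and $\varphi_j\chi_j=\varphi\tilde\chi_j$. Suppose that $\varphi$ has all its zeros in $\mathbb C_+$ and is coprime to each $\nu_j$, and that the $\tilde\chi_j$ have no common zero in $\mathbb C_+$.

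Let each $\kappa_j$ be a polynomial in $1/(s+a)$ of degree at most $\ell$, and put $f=(s+a)^{-\ell}$. Realize
$$u_j=(\kappa_j\zeta_j+fv_j)/\varphi_j\tag{7}$$
in observer form with characteristic polynomial $\varphi_j(s)(s+a)^\ell$, where $v_j$ is an auxiliary input.

For $v=0$, the closed loop has an invariant subspace $\mathcal U$ of dimension $\deg\varphi$ on which all outputs agree and range over $\ker\varphi(\partial)$. The quotient by $\mathcal U$, with stations $(v_j,\zeta_j)$, has no fixed mode in $\mathbb C_+$.

**Proof.** For $y\in\ker\varphi(\partial)$, solve $\nu_j(\partial)\xi_j=y$ in the same space. Then $x_j=b_j(\partial)\xi_j$ and $u_j=\chi_j(\partial)\xi_j$ form a trajectory of agent $j$ with output $y$. Since $\varphi_j(\partial)u_j=0$, the input $u_j$ is a free output of the controller. These trajectories have $\zeta=0$ and define $\mathcal U$.

Expanding in principal minors, the characteristic polynomial of the quotient is $(s+a)^{N\ell}$ times
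$$\sum_{E\subsetneq\{1,\dots,N\}}\det(L_{EE})\,\varphi^{N-|E|-1}\prod_{j\in E}\nu_j\kapp a_j\prod_{j\notin E}\tilde\chi_j.$$
All these minors are positive by (F2). Static feedback replaces $\kappa_j$ by $\kappa_j+fG_j$. So $s_0\in\mathbb C_+$ is a fixed mode only if every coefficient of this polynomial in the variables $\kappa_j$ vanishes at $s_0$.

If $\varphi(s_0)\ne0$, the coefficient for $E=\{j:\tilde\chi_j(s_0)=0\}$ is nonzero. If $\varphi(s_0)=0$, let $E$ omit just one index $j$, chosen with $\tilde\chi_j(s_0)\ne0$. That coefficient is nonzero. ∎

Further feedback from $\zeta$ to $v$ leaves $\mathcal U$ invariant, with the new controller states equal to zero. If it makes the quotient Hurwitz, and $\ker\varphi(\partial)$ consists of pattern trajectories, then property 2 holds.

The last lemma switches off a dominant mode without losing positivity.

**Lemma 8.** Let $\mu\le\lambda<\rho$, and let $P$ be a real polynomial that is positive on $[\lambda,\rho]$. Let $e$ have a rational transform, be positive for $t>0$, and satisfy $e(t)=P(\rho)e^{\rho t}+O(e^{\lambda t})$. Define
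$$\hat e_m=\hat e-\frac{(\rho-\lambda)P(s)}{(s-\rho)(s-\lambda)}\Big(\frac{\rho-\mu}{s-\mu}\Big)^m.$$
For all large $m$, we have $e_m(t)>0$ for $t>0$ and $\liminf_{t\to\infty}e^{-\lambda t}e_m(t)>0$.

**Proof.** Shifting $s$, assume $\mu=0$. Put
$$w_k(t)=\rho^{\min(k,m)}\lambda^{\max(k-m,0)}\frac{t^k}{k!},\qquad E_m=\sum_{k\ge0}w_k,$$
with $0^0=1$. The transform of $e^{\rho t}-E_m$ is $(\rho/s)^m\big((s-\rho)^{-1}-(s-\lambda)^{-1}\big)$. Hence, for $m>n:=\deg P$,
$$e_m=\big(e-P(\rho)e^{\rho t}\big)+P(\partial)E_m.\tag{8}$$
For $t\ge1$, uniformly in $k$ and $m$,
$$P(\partial)w_k=w_k\big[P(k/t)+O\big(t^{-1}(1+k/t)^n\big)\big].$$

Choose $\delta>0$ such that $P\ge2\delta$ on $[\lambda-2\delta,\rho+2\delta]$. We have
$$\frac{\lambda t}{k+1}w_k\le w_{k+1}\le\frac{\rho t}{k+1}w_k.$$
Thus $w_k$ decreases at a fixed geometric rate as $k$ rises above $(\rho+\delta)t$, and also as $k$ falls below $(\lambda-\delta)t$. The sum of $w_k(1+k/t)^n$ over $k/t\notin[\lambda-2\delta,\rho+2\delta]$ is therefore $o(E_m(t))$ as $t\to\infty$, uniformly in $m$. So $P(\partial)E_m\ge\delta E_m$ for $t\ge t_0$, with $t_0$ independent of $m$.

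The functions $E_m$ increase with $m$. For fixed $m$, $e^{-\lambda t}E_m(t)$ tends to $(\rho/\lambda)^m$, or to infinity if $\lambda=0$. By (8), there are $m_0,t_1$ such that $e_m(t)\ge e^{\lambda t}$ whenever $m\ge m_0$ and $t\ge t_1$.

On $[0,t_1]$ we have $|e_m-e|\le C\sum_{k\ge m-n}(\rho t)^k/k!$, while $e(t)\ge ct^{k_0}$ for some $c>0$ and $k_0$. So $e_m>0$ on $(0,t_1]$ for large $m$. ∎

### 4.3 Solvability analysis

We begin with the case in which positivity costs nothing.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Suppose also that the agents either have identical $(A_i,B_i,C_i)$, with any numbers of inputs and outputs, or are SISO with a common Perron root. Then Problem 1 is solvable if and only if every common free output is a trajectory of (2). This condition is already necessary for property 2 alone.

If $\bar\rho\ge0$, the solution can be chosen so that every nonzero $x(0)\ge0$, with $\eta(0)=0$ and $d=0$, leads to a consensus trajectory of exact order $e^{\bar\rho t}$.

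**Proof.** Along a common free output we have $\zeta=0$, so controllers at rest do not act. This proves necessity.

If $\bar\rho<0$, take $K_i=0$. Otherwise apply Lemma 5, using the SISO triple $(A,B\mathbf1,\mathbf1^\top C)$ for identical multivariable agents. The closed loop is primitive, and its dominant mode is a common free motion along the Perron vectors. If $\bar\rho=0$, we are done.

Let $\bar\rho>0$, and choose $\sigma>0$ and $\ell\ge\max_in_i$ as in (P). For SISO agents, apply Lemma 7 with $\varphi_j=1$ and with $\varphi$ the factor of $\gcd(\chi_1,\dots,\chi_N)$ containing its zeros in $\mathbb C_+$.

For identical agents, add $fv_i$ to $u_i$, where $f=(s+a)^{-\ell}$. Let $\mathcal U$ consist of the states in which the controllers are at rest and all $x_i$ equal one vector in the spectral subspace of $A$ for $\mathbb C_+$. Let $K$ be the common controller from Lemma 5, and set $v_i=G\zeta_i$. At $s_0\in\mathbb C_+$, the characteristic polynomial of the quotient is a nonzero multiple of
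$$\prod_{k=2}^N\det\big(s_0I-A+\lambda_k(L)B(K(s_0)+f(s_0)G)C\big),$$
where the $\lambda_k(L)$ are the nonzero Laplacian eigenvalues. By (F5) for one station, each factor is a nonzero polynomial in $G$. So there is again no fixed mode in $\mathbb C_+$.

In both cases the dominant mode lies in $\mathcal U$, so the quotient has no eigenvalue in $\Gamma=\{\operatorname{Re}s\ge\sigma\}$. Lemma 6 makes it Hurwitz, which gives property 2. By (P), the full closed loop remains primitive. This gives property 1 and the last assertion. ∎

For different Perron roots, put
$$\mathcal K=\{j:\rho_j<\bar\rho\text{ and }\rho_j\text{ is an eigenvalue of }A_0\}.$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold, the agents are SISO, and their Perron roots are not all equal. Consider the following conditions.

(a) Every agent passes the input test.

(b) Every agent outside $\mathcal K$ passes the output test.

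(c) Some $A_j$ is Hurwitz, or $\mathcal K\ne\emptyset$. In addition, each eigenvalue in $\mathbb C_+$ shared by all agents has algebraic multiplicity in $A_0$ at least its smallest multiplicity among the $A_j$, $j\in\mathcal K$.

If (a)–(c) hold, Problem 1 has a solution whose persistent agents are exactly those in $\mathcal K$. Conversely, (a)–(c) are necessary for solvability whenever
$$\bar\rho\text{ is not an eigenvalue of }A_0\qquad\text{or}\qquad\sum_{\rho_j<\bar\rho}\omega_j\ge1.\tag{9}$$

**Proof.** Fix an agent $r$ with $\rho_r=\bar\rho$.

*Necessity.* By (9) and Lemmas 2 and 3, all persistent agents lie in $\mathcal K$. The others are absorbed and pass both tests, which proves (b). If $i$ is persistent, Lemma 2 gives $S_{ir}(\rho_i)=S_{rr}(\rho_i)\ne0$, since $\chi_r(\rho_i)<0$. Thus $i$ passes the input test, which proves (a).

Suppose no agent is Hurwitz and all are absorbed. Then every $\chi_j(0)\le0$, so $S(0)\le0$ by Lemma 2. This contradicts $S(0)\mathbf1=\mathbf1$ and proves the first part of (c).

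Now let $s_0\in\mathbb C_+$ be an eigenvalue of all agents. No agent is then Hurwitz, so persistent agents exist. Let $k$ be the smallest multiplicity of $s_0$ among them. Allowing complex initial states by linearity, give each persistent agent the free output with transform $(s-s_0)^{-k}$, and start everything else at zero. Then
$$\hat y_i=\Big(1-\sum_{j\text{ absorbed}}S_{ij}\Big)(s-s_0)^{-k}.$$
Each $S_{ij}$ in the sum vanishes at $s_0$. So $\hat y_i$ has a pole of order $k$, and $A_0$ has $s_0$ with multiplicity at least $k$. This proves (c).

*Sufficiency.* If $\bar\rho\le0$, then $\mathcal K=\emptyset$ and Lemma 5 gives a Hurwitz closed loop with $\Phi\ge0$. So let $\bar\rho>0$. Start from Lemma 5, with $\varepsilon$ so small that $\rho^*$ is positive and exceeds every Perron root below $\bar\rho$.

*Step 1: internal models.* Let $\psi$ be the monic polynomial whose zeros are the shared eigenvalues in (c), each with its smallest multiplicity in $\mathcal K$. It has no real zero, by (a) and because the Perron roots differ. Let $\varphi$ be $\psi$ times the product of the distinct factors $s-\rho_j$, $j\in\mathcal K$. Set
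$$(\varphi_j,\tilde\chi_j)=\begin{cases}\dfrac{(\varphi,\chi_j)}{(s-\rho_j)\psi},&j\in\mathcal K,\\[2mm](\varphi,\chi_j),&j\notin\mathcal K.\end{cases}$$
Since $\nu_j>0$ on $[0,\infty)$, these polynomials satisfy the hypotheses of Lemma 7. By (c), $\ker\varphi(\partial)$ consists of pattern trajectories. Also by (c), there is an agent $q$ such that $\tilde\chi_q>0>\tilde\chi_r$ on $[0,\bar\rho)$.

Write $K_j=\kappa_j/\varphi_j$, and let $J$ be the set of indices other than $r$. Define
$$h_j=\frac{\tilde\chi_j}{\nu_j\kappa_j},\qquad M=L+\varphi\operatorname{diag}(h),\qquad Z=M_{JJ}.$$
Then $1/g_j=\varphi h_j$ and $S=\varphi M^{-1}\operatorname{diag}(h)$. Define also
$$H_J=Z^{-1}W_{Jr},\quad p_J^\top=W_{rJ}Z^{-1},\quad H_r=p_r=1,\quad \tau=p_J^\top h_J,$$
$$\theta_j=\frac{p_j}{\nu_j\kappa_j}\ \ (j\in J),\qquad \theta_r=-\frac{\tau}{\chi_r}.$$
Using $Z\mathbf1=W_{Jr}+\varphi h_J$ and $L\mathbf1=0$, we obtain
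$$\det M=\varphi\,(h_r+\tau)\det Z,\tag{10}$$
$$(p^\top L)_j+\varphi\tilde\chi_j\theta_j=0\ \text{ for all }j,\qquad \sum_j\tilde\chi_j\theta_j=0.\tag{11}$$

We want the following conditions on all of $[0,\rho^*]$:
$$\kappa_j>0\text{ for all }j,\qquad Z\text{ is an M-matrix},\qquad \tau>0.\tag{12}$$
By (F2) and strong connectivity, they imply $H,p,\theta\gg0$.

For the initial controllers, $M(\rho^*)=T(\rho^*)^{-1}-W$ has a strictly positive null vector. So at $\rho^*$ the matrix $Z$ is an M-matrix, and (10) gives $\tau=-h_r>0$. Thus (12) holds near $\rho^*$. Choose $\sigma>0$ as in (P), above the real parts of the zeros of $\varphi$, and so close to $\rho^*$ that (12) holds on a neighborhood of $[\sigma,\rho^*]$. Since $\sigma$ is not an eigenvalue, $h_r(\sigma)+\tau(\sigma)\ne0$.

*Step 2: gains on the real axis.* We choose new continuous gains on $[0,\sigma]$ that agree with the old ones at $\sigma$. The point is that (11) is linear in $(p,\theta)$.

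Start with the constant vector $\theta(\sigma)$. At each point increase $\theta_r$ or $\theta_q$ just enough to restore $\sum_j\tilde\chi_j\theta_j=0$. This gives a continuous $\theta\gg0$. The first equation in (11) then has a continuous solution $p$ with the prescribed value at $\sigma$, since the range of $L^\top$ is $\mathbf1^\perp$. Adding a suitable continuous multiple of the positive left null vector of $L$, vanishing at $\sigma$, makes $p\gg0$. Rescale $(p,\theta)$ so that $p_r=1$.

Put $\kappa_j=p_j/(\nu_j\theta_j)$ for $j\in J$. The matrix $L+\varphi\operatorname{diag}(\tilde\chi_j\theta_j/p_j)$ has left null vector $p$, so its principal submatrix $Z$ is an M-matrix. Moreover, $p_J^\top=W_{rJ}Z^{-1}$ and $\tau=-\chi_r\theta_r>0$. Choose $\kappa_r>0$ so that $h_r/\tau$ is constant. Now (12) and $h_r+\tau\ne0$ hold on $[0,\sigma]$.

Let $\Gamma=\{\operatorname{Re}s\ge\sigma\}\cup[0,\sigma]$. Apply (F4) to $(s+a)^\ell$ times the change in $\kappa_j$, extended by zero on the half-plane. This gives gains that are polynomials in $1/(s+a)$ and satisfy the same open conditions. Realize them as in (7), enlarging $\ell$ as needed. By (P), the closed loop remains primitive. We keep writing $\rho^*$ for its slightly displaced dominant eigenvalue.

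Up to a factor without zeros on $\Gamma$, the characteristic polynomial of the quotient by $\mathcal U$ is
$$(h_r+\tau)\det Z\prod_j\nu_j\kappa_j.$$
Its only zero in $\Gamma$ is therefore $\rho^*$. Apply Lemma 6 through the inputs $v_j$, with a small enough tolerance. We obtain a closed loop with these properties:

- it is primitive;
- the quotient has just one eigenvalue in $\mathbb C_+$, the simple eigenvalue $\rho^*$;
- on $[0,\rho^*]$, (12) holds and $h_r+\tau$ vanishes only at $\rho^*$, where its zero is simple.

*Step 3: removing $\rho^*$.* Add a further signal $v$ to $v_r$. Let $G_1$, $G_2$ and $G_3$ be the transfer functions from $v$ to $x$, from $x(0)$ to $\zeta_r$, and from $v$ to $\zeta_r$. Put $\Theta=h_r/(h_r+\tau)$. Block inversion of $M$ gives $S_{ir}=\Theta H_i$ and $-(LS)_{rj}=\varphi\Theta\tilde\chi_j\theta_j$. By (5),
$$(G_1)_i=\frac{\Theta H_i\nu_rf}{\nu_i\chi_r\varphi}\,b_i,\qquad (G_2)_j=\varphi\Theta\theta_j\frac{\tilde\chi_j}{\chi_j}\,c_j,\qquad G_3=\Theta\theta_r\nu_rf.\tag{13}$$
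Thus $G_3$ has a simple pole at $\rho^*$, with residue $R_3\ne0$. It is a transfer function of the quotient, so it has no other pole in $\mathbb C_+$.

Choose a real polynomial $\Pi$ with $\Pi(\rho^*)=1$ and no zero in $[0,\infty)$ that cancels all poles of $G_1G_2$ outside $[0,\infty)$. Define
$$V=(s-\rho^*)^2\,\Pi\,G_1G_2/R_3.$$
The factors $\varphi$ in (13) cancel. By (12), (a) and (b), the entries in block column $j$ of $V$ have the following form.

- If $j\notin\mathcal K$, each is a polynomial without zeros on $[0,\rho^*]$.
- If $j\in\mathcal K$, each is $1/(s-\rho_j)$ times a polynomial without zeros on $[\rho_j,\rho^*]$. Here (F1) takes the place of the output test.

Choose $\mu<0$ above the real parts of all stable eigenvalues of the present closed loop. Take it so close to zero that the polynomials of the first kind have no zeros on $[\mu,\rho^*]$. For large $m$, set
$$Q=-\frac{(s-\rho^*)\Pi}{R_3}\Big(\frac{\rho^*-\mu}{s-\mu}\Big)^m,\qquad v=\frac{Q}{1+G_3Q}\,\zeta_r,$$
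using a minimal realization.

The functions $Q$ and $G_3Q$ are stable. So is $G_3(1+G_3Q)$, since $1+G_3Q$ vanishes at $\rho^*$. Hence this feedback internally stabilizes $G_3$. The only unstable mode of the quotient is a pole of $G_3$, so the quotient becomes Hurwitz and property 2 holds. The new response is
$$\hat\Phi_m=\hat\Phi+G_1QG_2=\hat\Phi-\frac{V}{s-\rho^*}\Big(\frac{\rho^*-\mu}{s-\mu}\Big)^m.\tag{14}$$
It has no pole at $\rho^*$. So $V(\rho^*)$ equals the residue of $\hat\Phi$, which is strictly positive. The polynomials listed above are therefore positive on their intervals.

Apply (6) to the final controllers. The polynomial $\alpha_j$ is divisible by $\varphi\tilde\chi_j$, and $\Delta/\varphi$ is Hurwitz. Hence $S_{\cdot j}/\tilde\chi_j$ is stable. By detectability, block column $j$ of $\hat\Phi_m$ is stable if $j\notin\mathcal K$. If $j\in\mathcal K$, its only possible poles in $\mathbb C_+$ are a simple pole at $\rho_j$ and the zeros of $\psi$, whose real parts are below $\rho_j$.

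By (14), block column $j$ of $\Phi(t)$ is consequently $V_{\cdot j}(\rho^*)e^{\rho^*t}+O(e^{\lambda t})$, where $\lambda=\rho_j$ for $j\in\mathcal K$ and $\lambda=\mu$ otherwise. Lemma 8 now applies to every entry of (14), with exponent $m$ in the first case and $m-1$ in the second. For large $m$ we get $\Phi_m(t)\ge0$, and the agents in $\mathcal K$ are persistent. ∎

For constant patterns, no side condition remains.

**Corollary 1.** Let Assumptions 1 and 2 hold for SISO agents, and let $A_0=0$ and $C_0=1$. Problem 1 is solvable if and only if $\min_i\rho_i\le0$ and every agent passes both tests.

**Proof.** Agents with $\rho_i\le0$ pass both tests and have at most a simple eigenvalue $0$ in $\mathbb C_+$. For equal Perron roots, the claim is therefore Theorem 1. For unequal roots, the stated conditions are equivalent to (a)–(c). They hold automatically if $\bar\rho\le0$, and (9) holds if $\bar\rho>0$. ∎

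We can also leave the pattern free and ask which agent models may be mixed at will.

**Corollary 2.** Consider a finite family of SISO models satisfying Assumption 1. Call those with the smallest Perron root *slowest*, and suppose one of them is not collocated. The following are equivalent.

(i) For every strongly connected network of agents from the family, Problem 1 is solvable for some pattern.

(ii) All models have the same Perron root, or else all models pass the input test and all except possibly the slowest pass the output test.

**Proof.** Assume (ii). For a given network, choose a pattern that contains all eigenvalues of its agents in $\mathbb C_+$, with multiplicity. Then Theorem 1 or Theorem 2 applies.

Assume (i), and suppose the Perron roots differ. Form a network from one agent of any model that is not slowest, one agent of each slowest model, and many copies of a noncollocated slowest model. By Lemma 3, (9) holds once there are enough copies. Conditions (a) and (b) then give (ii). ∎

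**Remark 1.** The two tests follow from the kind of hypothesis used in [1]. If $A_i+B_iK$ is Metzler and Hurwitz, then $(sI-A_i-B_iK)^{-1}B_i=b_i/\det(sI-A_i-B_iK)$, and (F3) gives the input test. The output test follows dually. On the other hand, [1] allows switching graphs, reducible agents and a prescribed gain level, which we do not treat. Our design also uses knowledge of the whole network and gives no bound on the controller orders.

**Remark 2.** Without property 1, the SISO problem is solvable exactly when the pattern contains the common free outputs. This follows from (F5) and Lemma 7, with $\varphi$ as in the proof of Theorem 1. Every further restriction in Theorem 2 is therefore caused by positivity.

## 5 Examples

**Example 1.** Consider $\dot x_1=u_1$ and $\dot x_2=x_2+u_2$, with $y_i=x_i$ and a constant pattern. Theorem 2 applies with $\mathcal K=\{1\}$. One solution is
$$u_1=y_2-y_1,\qquad u_2=\frac{2(s+1)}{s}(y_1-y_2).$$
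The characteristic polynomial is $s(s+1)^2$, and
$$\Phi(t)=\begin{bmatrix}2-(1+2t)e^{-t}&te^{-t}\\2-2e^{-t}&e^{-t}\end{bmatrix}\ge0.$$
The faster agent is absorbed, and the consensus value is $2x_1(0)$.

**Example 2.** Let all agents have
$$A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$
No common static gain $[k_1\ k_2]$ on the full relative state gives positive consensus on any connected undirected graph. Indeed, positivity requires $d_{\max}k_2\le1$, where $d_{\max}$ is the largest weighted degree. Consensus requires $\lambda k_2>\lambda k_1>2$ for each nonzero eigenvalue $\lambda$ of the unnormalized Laplacian, and $\lambda\le2d_{\max}$. Nevertheless, Theorem 1 gives positive consensus from relative outputs on every strongly connected graph, with pattern $(A_0,C_0)=(A,C)$.

Now replace $A$ by $A+\epsilon I$, $\epsilon>0$, in a single agent. The other agents have $b(s)=(s-1,\,1)^\top$, so they fail the input test. Their weights are $\omega=1-(1+\epsilon)^{-2}$. By Theorem 2, as soon as
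$$(N-1)\big(1-(1+\epsilon)^{-2}\big)\ge1,$$
Problem 1 is unsolvable for every pattern, every strongly connected graph and every controller order. Three agents suffice when $\epsilon=1/2$, and about $1/(2\epsilon)$ suffice for small $\epsilon$. Ordinary consensus remains achievable by Remark 2.

## 6 Conclusion

For irreducible, stabilizable and detectable agents on a fixed strongly connected graph, linear relative-output feedback can preserve positivity at no cost in solvability when the agents are identical, or are SISO with equal growth rates. Unequal growth rates create real obstructions, which Theorem 2 identifies exactly for SISO agents under (9). When (9) fails, we have proved only sufficiency, apart from the case in Corollary 1. That case, reducible agents, heterogeneous multivariable agents and switching graphs remain open.

## References

[1] R. Li, Y. Tang, S. Li, Robust positive consensus for heterogeneous multi-agent systems, arXiv:2205.00431, 2022.

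[2] R. Li, Y. Zhang, Y. Tang, S. Li, Observer-based leader-following consensus for positive multi-agent systems over time-varying graphs, arXiv:2208.10051, 2022.

[3] M. E. Valcher, P. Misra, On the stabilizability and consensus of positive homogeneous multi-agent dynamical systems, *IEEE Trans. Autom. Control* 59, 2014.

[4] M. E. Valcher, I. Zorzan, On the consensus of homogeneous multiagent systems with positivity constraints, *IEEE Trans. Autom. Control* 62, 2017.

[5] J. J. R. Liu, J. Lam, Z. Shu, Positivity-preserving consensus of homogeneous multiagent systems, *IEEE Trans. Autom. Control* 65, 2020.

[6] N. Yang, Y. Yin, J. Liu, Positive consensus of directed multi-agent systems using dynamic output-feedback control, arXiv:1903.11344, 2019.

[7] S. Bhattacharyya, S. Patra, Positive consensus of multi-agent systems with hierarchical control protocol, *Automatica* 139, 2022.

[8] Y. Ebihara, D. Peaucelle, D. Arzelier, Analysis and synthesis of interconnected positive systems, *IEEE Trans. Autom. Control* 62, 2017.

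[9] P. Wieland, R. Sepulchre, F. Allgöwer, An internal model principle is necessary and sufficient for linear output synchronization, *Automatica* 47, 2011.

[10] H. F. Grip, T. Yang, A. Saberi, A. A. Stoorvogel, Output synchronization for heterogeneous networks of non-introspective agents, *Automatica* 48, 2012.

[11] G. Barkai, L. Mirkin, D. Zelazo, On the internal stability of diffusively coupled multi-agent systems and the dangers of cancel culture, arXiv:2210.06149, 2022.

[12] S.-H. Wang, E. J. Davison, On the stabilization of decentralized control systems, *IEEE Trans. Autom. Control* 18, 1973.

[13] S. Darbha, On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response, *Automatica* 39, 2003.

[14] A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[15] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.

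[16] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

[17] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.
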